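# More Samples, More Rounds: Nearly Tight Bounds for Gossip Phase Retrieval with Weak Mixing

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how many communication rounds the mix–gradient–mix method needs to recover a signal, with one common sign, from independent Gaussian starts. Each of $K$ nodes holds $m\ge d^4\,\mathrm{polylog}$ noiseless real Gaussian intensity measurements. Suppose each node gives its neighbors total weight at most $m^{-1/2}/\mathrm{polylog}$. Then, on a graph of diameter $D$, the best choice of initialization scale, gossip count and horizon costs $\widetilde\Theta(D\sqrt m)$ rounds. The spectral gap enters only logarithmically, and additional data increase the cost. On a ring with small constant weights and one gossip round per block, the cost is $\widetilde\Theta(K\min\{K,m^{1/3}\})$; the upper bound also holds for Metropolis weights. The upper bounds use exponentially small initializations. The lower bounds are specific to this method, and require $d\ge 8\log K$ and at least polylogarithmic diameter.

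## 1 Introduction

Intensity measurements determine a real signal only up to sign. When the nodes of a network start from independent random vectors, they must therefore make a collective choice between two equally good answers.

Anonymous (2026) analyzes this problem for GOSSIP-PR, which surrounds each local gradient step by two blocks of gossip. That analysis keeps every node near one population trajectory. It needs polynomially many samples and $\widetilde O((1-\rho)^{-1})$ rounds, where $1-\rho$ is the spectral gap of the mixing matrix. The schedule uses at least order $K^2$ rounds on a ring and order $K$ rounds on a binary tree.

We ask how far this cost can be reduced without changing the update. The answer depends on the sampling error, which the earlier analysis treats as a perturbation. Near the origin, each local dataset amplifies the signal at a slightly different rate. Given enough time, the fastest location imposes its sign on all the others. Larger datasets make the rates more alike and delay this outcome.

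Our results concern local batches of size $m\ge d^4\,\mathrm{polylog}$. The lower bounds also assume $d\ge8\log K$ and at least polylogarithmic diameter.

- Theorem 1 gives the round complexity $\widetilde\Theta(D\sqrt m)$ on every graph with sufficiently lazy weights. Its lower bound covers every gossip count and every admissible initialization scale.
- Theorem 2 gives $\widetilde\Theta(K\min\{K,m^{1/3}\})$ on a ring with small constant weights and one gossip round per block.
- Proposition 5 shows that, with small weights, doubling a single batch removes the dependence on $m$.

In particular, the factor $(1-\rho)^{-1}$ cannot be replaced by a smaller power in a guarantee for all large sample sizes. At moderate sample sizes it can be exponentially pessimistic.

### 1.1 Related work

**Recovery from random initialization.** Chen et al. (2019) prove that centralized gradient descent solves Gaussian phase retrieval from a random start. Stöger & Soltanolkotabi (2021) show that a small start makes early gradient steps act as a power method, and we use this idea. Maros & Scutari (2023) and Anonymous (2026) give decentralized guarantees when mixing is strong enough. Our upper bounds apply when a mixing block barely contracts disagreement.

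**Topology and communication.** Scaman et al. (2017) identify $(1-\rho)^{-1/2}$ as the worst-case network factor for smooth, strongly convex optimization. Vogels et al. (2022) obtain rates that remain meaningful as the gap vanishes, for convex objectives shared by all workers. Takezawa et al. (2026) further refine the dependence on topology for decentralized SGD. These results do not address agreement on one of two separated minimizers.

**Benefits of heterogeneity.** Heterogeneity can speed up decentralized optimization (Chen et al., 2026) and stabilize synchronization (Zhang et al., 2021). The closest mechanism we know is that of Blasius & Tönjes (2005), where a localized mode acts as a pacemaker in a disordered oscillator lattice. We know of no earlier matching round bounds for gossip-based gradient descent that increase with the local sample size.

**Localization and pinning.** The linearized update is a discrete parabolic Anderson model (König, 2016). The length $m^{1/3}$ is the band-edge localization scale of Derrida & Gardner (1984). Dumaz & Labbé (2020) describe the extreme eigenvalues and eigenfunctions of the corresponding continuum operator. We prove the finite-size estimates we need directly. The pinning of weakly coupled bistable units is also classical (Keener, 1987).

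## 2 Preliminaries and problem formulation

### 2.1 Measurements and local objectives

By scaling, we take $\|x_\star\|=1$. Node $i$ holds $m_i$ independent vectors $a_{i,k}\sim\mathcal N(0,I_d)$ and their intensities. Its loss is

$$F_i(x)=\frac1{4m_i}\sum_{k=1}^{m_i}\big[(a_{i,k}^\top x)^2-(a_{i,k}^\top x_\star)^2\big]^2 .$$

All batches have size $m_i=m$, except in Proposition 5.

### 2.2 Network and independent initialization

The mixing matrix $W$ is symmetric, nonnegative and doubly stochastic, with positive diagonal. Its positive off-diagonal entries define a connected graph of diameter $D$, and $w$ is the smallest of them. Put

$$\rho=\|W-\mathbf 1\mathbf 1^\top/K\|,\qquad \omega=\max_i(1-W_{ii}),\qquad L=\log(Kd/w).$$

Thus $\omega$ is the largest total weight that a node gives to its neighbors. The nodes independently draw $x_i^0\sim\mathcal N(0,\sigma^2I_d/d)$, where $0<\sigma\le1/4$.

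We fix a step size $\eta\in(0,1/12]$. Constants $c,C$ may depend on $\eta$ and, in results about the ring, on its fixed weight $\omega$. Tildes hide powers of $L$. Throughout, $L$ exceeds a sufficiently large constant and

$$m\ge d^4L^{400}.\tag{1}$$

We have not optimized the logarithmic exponents. The lower bounds also assume

$$d\ge8\log K,\qquad D\ge L^4.\tag{2}$$

## 3 Algorithm

Let $P=W^q$. The GOSSIP-PR update of Anonymous (2026) is

$$y_i^t=\sum_jP_{ij}x_j^t,\qquad x_i^{t+1}=\sum_jP_{ij}\Phi_j(y_j^t),\qquad \Phi_i(x)=x-\eta_i\nabla F_i(x),$$

where $\eta_i=\eta Km_i/\sum_jm_j$. Equal batches give $\eta_i=\eta$. Running $T\ge1$ iterations costs $2qT$ rounds. The parameters $q,\sigma,T$ do not depend on the random draws.

We measure the worst error under one common sign:

$$\operatorname{err}(t)=\min_{s=\pm1}\max_i\|x_i^t-sx_\star\|.$$

The method *recovers by time $T$* if $\operatorname{err}(t)\le1/2$ for some $t\le T$. Our lower bounds exclude even this weak form of success. Our upper bounds establish the stronger property

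$$\operatorname{err}(T)\le\varepsilon\quad\text{for all }\varepsilon\in(0,1)\text{ and }T\ge C\log\frac1{\sigma\varepsilon}.\tag{3}$$

## 4 Main results and analysis

### 4.1 Round complexity and its interpretation

**Theorem 1 (Arbitrary graphs).** *Assume (1).*

*(a) If $\omega\le L^{-3}m^{-1/2}$, $q=1$ and $\log(1/\sigma)\ge CL^3D\sqrt m$, then (3) holds with probability at least $1-C/L$.*

*(b) Assume also (2). For every $W$, $q$ and $\sigma$, if*
$$qT\le L^{-5}D\min\{\sqrt m,\,1/\omega\},$$
*then the method recovers by time $T$ with probability at most $C/L$.*

For the weights in (a), the minimum in (b) equals $\sqrt m$. Under (1) and (2), the optimal cost of constant accuracy is then $\widetilde\Theta(D\sqrt m)$ on each individual graph. Accuracy $\varepsilon$ adds $O(\log(1/\varepsilon))$ rounds.

Constant weights lead to a different exponent.

**Theorem 2 (The ring).** *Assume (1). Let $K\ge3$ and $W_{i,i\pm1}=\omega/2$, with $\omega\in(0,2/3]$ fixed. Take $q=1$ and put $\xi=\min\{K,m^{1/3}\}$.*

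*(a) If $\log(1/\sigma)\ge L^{27}K\xi$, then (3) holds with probability at least $1-C/L$.*

*(b) Assume also (2) and $\omega\le\omega_0$, where $\omega_0>0$ depends only on $\eta$. For every $\sigma$, the probability of recovery by time $L^{-7}K\xi$ is at most $C/L$. If $\log(1/\sigma)\le L^{-8}K\xi$, the probability of ever recovering is at most $C/L$.*

Part (a) includes the Metropolis weights $\omega=2/3$. In the setting of (b), the optimal cost grows like $Km^{1/3}$ until it reaches the diffusive value $K^2$.

**Remark 3 (Comparison with the spectral gap).** On a complete binary tree, the cut at a root edge forces $1-\rho=O(1/K)$ for every $W$. Take $m=\lceil d^4\log^{401}(Kd)\rceil$ and edge weights $1/m$. Theorem 1(a) gives $d^2\,\mathrm{polylog}(Kd)$ rounds. For fixed $d$, this is exponentially smaller than both $(1-\rho)^{-1}$ and $(1-\rho)^{-1/2}$.

Conversely, take a ring with $d=K$ and $\omega=\exp(-K^{1/5})$, so that $(1-\rho)^{-1}\asymp K^2/\omega$. With $m=\lceil d^4L^{400}\rceil$, Theorem 1(a) gives $\mathrm{poly}(K)$ rounds. With $m\ge\omega^{-2}$, Theorem 1(b) forces $\widetilde\Omega((1-\rho)^{-1})$ rounds for every $q$ and $\sigma$. On this network, adding data raises the optimal cost from polynomial to stretched exponential.

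**Remark 4 (Underdetermined nodes).** Replace each node by a cluster of $m$ nodes holding one measurement each, and mix with $W\otimes(\mathbf 1\mathbf 1^\top/m)$. The cluster averages follow exactly the original iteration, at scale $\sigma/\sqrt m$. Both theorems therefore apply to these networks, with all parameters referring to clusters.

### 4.2 Why sampling noise selects a sign

This subsection is informal; the proofs are in the appendices.

Near zero, node $i$ multiplies the signal component by about $1+\eta U_i$, where

$$U_i=\frac1{m_i}\sum_k(a_{i,k}^\top x_\star)^4 .$$

With lazy mixing, the largest $U_i$ leads its closest competitor by about $m^{-1/2}$. Its influence loses a factor of about $w$ per edge. After $\widetilde O(D\sqrt m)$ iterations, the advantage in growth has repaid this loss everywhere. A small $\sigma$ keeps the dynamics linear for that long. If the nonlinearity arrives earlier, distant regions choose independent signs and keep them.

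On a ring with constant weights, a mode spread over $n$ sites gains about $(mn)^{-1/2}$ from the data and loses $n^{-2}$ to mixing. These balance at $n=m^{1/3}$. The top eigenvalues are then about $\xi^{-2}$ apart, while the leading mode decays by about $e^{-K/\xi}$ around the ring. It dominates everywhere after about $K\xi$ iterations.

### 4.3 Unequal batches

The weights $\eta_i$ can create a leader deliberately.

**Proposition 5 (One larger batch).** *Assume (1), $\eta\le1/24$ and $\omega\le\eta/100$. Give one node $2m$ samples and every other node $m$. If $q=1$ and $\log(1/\sigma)\ge C(D\log(1/w)+L)$, then (3) holds with probability at least $1-C/L$.*

On bounded-degree graphs we may take $w$ constant, which gives $O(D+\log(Kd/\varepsilon))$ rounds. The term $D$ is necessary. After fewer than $D/2$ rounds, two diametrically opposite nodes have independent, symmetric states given the data.

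## 5 Conclusion and limitations

Under weak mixing, the time that GOSSIP-PR needs to choose a sign is governed by the differences between local datasets. We have determined this time up to logarithmic factors in two settings.

The upper bounds need exponentially small starts, and (1) requires large batches at each node or cluster. They describe the limits of the update and are not tuning advice. We have not proved the $m^{1/3}$ lower bound for Metropolis weights or for larger $q$, where the boundary between two signs can move. Our lower bounds do not apply to protocols that elect a leader explicitly or share an initial direction.

## References

Anonymous. Decentralized phase retrieval: Statistical guarantees and communication complexity. Submitted to ICLR 2027, 2026.

B. Blasius and R. Tönjes. Quasiregular concentric waves in heterogeneous lattices of coupled oscillators. *Physical Review Letters*, 95, 2005.

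Y. Chen, Y. Chi, J. Fan, and C. Ma. Gradient descent with random initialization: Fast global convergence for nonconvex phase retrieval. *Mathematical Programming*, 176, 2019.

Z. Chen, Z. Wang, and Y. Wang. Accelerating optimization and machine learning through decentralization. arXiv:2604.19518, 2026.

V. Chernozhukov, D. Chetverikov, and K. Kato. Comparison and anti-concentration bounds for maxima of Gaussian random vectors. *Probability Theory and Related Fields*, 162, 2015.

B. Derrida and E. Gardner. Lyapounov exponent of the one dimensional Anderson model: Weak disorder expansions. *Journal de Physique*, 45, 1984.

L. Dumaz and C. Labbé. Localization of the continuous Anderson Hamiltonian in 1-d. *Probability Theory and Related Fields*, 176, 2020.

S. Janson. *Gaussian Hilbert Spaces*. Cambridge University Press, 1997.

J. P. Keener. Propagation and its failure in coupled systems of discrete excitable cells. *SIAM Journal on Applied Mathematics*, 47, 1987.

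W. König. *The Parabolic Anderson Model*. Birkhäuser, 2016.

M. Maros and G. Scutari. Decentralized matrix sensing: Statistical guarantees and fast convergence. *NeurIPS*, 2023.

K. Scaman, F. Bach, S. Bubeck, Y. T. Lee, and L. Massoulié. Optimal algorithms for smooth and strongly convex distributed optimization in networks. *ICML*, 2017.

B. Simon. Semiclassical analysis of low lying eigenvalues I. *Annales de l'Institut Henri Poincaré A*, 38, 1983.

D. Stöger and M. Soltanolkotabi. Small random initialization is akin to spectral learning. *NeurIPS*, 2021.

Y. Takezawa, A. Koloskova, and S. U. Stich. Improved convergence analysis of topology dependence in decentralized SGD. arXiv:2606.09154, 2026.

T. Vogels, H. Hendrikx, and M. Jaggi. Beyond spectral gap: The role of the topology in decentralized learning. *NeurIPS*, 2022.

Y. Zhang, J. L. Ocampo-Espindola, I. Z. Kiss, and A. E. Motter. Random heterogeneity outperforms design in network synchronization. *PNAS*, 118, 2021.

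## A Concentration and the local maps

Appendices A and B use only $m_i\ge m$ and $\eta/2\le\eta_i\le1/12$, so they also cover Proposition 5.

Write $x=\alpha(x)x_\star+x^\perp$ with $x^\perp\perp x_\star$, and let $\beta(x)=\|x^\perp\|$. Brackets denote tensor contraction. Define

$$Q_i=\frac1{m_i}\sum_ka_{i,k}^{\otimes4},\qquad Y_i=Q_i[x_\star,x_\star],\qquad M_i=I+\eta_iY_i,\qquad \mu_i=\|M_i\|.$$

Also put $v_i=U_i-3$, $b_i=(Y_ix_\star)^\perp$, $\nu=L^{-3}$, $\zeta=m^{-3/4}$ and $\lambda_0=1+3\eta$.

**Lemma 6 (The data event).** *With probability at least $1-Ce^{-L}$, the following bounds hold for every $i$, every singleton $I$ and, on the ring, every arc $I$:*

$$\|Q_i-\mathbb EQ_i\|_F\le\nu,\qquad \|(Q_i-\mathbb EQ_i)[x_\star]\|_F\le\frac{\nu}{\sqrt d},\qquad \|b_i\|^2\le\zeta,\qquad \Big|\sum_{j\in I}v_j\Big|\le CL^2\sqrt{\frac{|I|}m}.$$

*Proof.* The four centered quantities have second moments at most $Cd^4/m$, $Cd^3/m$, $15d/m$ and $96|I|/m$.

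A polynomial $Z$ of degree at most $r$ in Gaussian variables satisfies $\|Z\|_p\le(p-1)^{r/2}\|Z\|_2$ for $p\ge2$ (Janson, 1997, Theorem 5.10). Minkowski's inequality extends this to vector-valued polynomials. Taking $r=4$ and $p=3L$, each quantity exceeds $CL^2$ times its root mean square with probability at most $e^{-3L}$. Use (1) and a union bound over $O(K^2)$ quantities. □

Call this event $\mathcal G$. All deterministic statements below are made on $\mathcal G$. Since $2\sqrt\zeta|\alpha|\beta\le\zeta\alpha^2+\beta^2$, we have

$$\langle x,Y_ix\rangle\le(U_i+\zeta)\alpha^2+(2+\nu)\beta^2,\qquad 1\le\mu_i\le1+\eta_i(U_i+\zeta)\le2.\tag{4}$$

Let $\mathcal R=\{x:|\alpha|\le1.1,\ \beta\le0.6\}$. We have $\nabla F_i(x)=Q_i[x,x,x]-Y_ix$, with mean $(3\|x\|^2-1)x-2\alpha x_\star$. Hence, for $x\in\mathcal R$,

$$\Phi_i(x)=\Theta\,\alpha x_\star+(\Theta-2\eta_i)x^\perp+r,\qquad \Theta=1+3\eta_i(1-\|x\|^2)\in[0.85,1.25],\tag{5}$$

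where $\|r\|\le\nu\|x\|$ and $|\alpha(r)|\le\nu\|x\|/\sqrt d$.

We repeatedly use two facts: the update is odd, and mixing preserves any convex set that contains all states.

**Lemma 7 (Invariant region).** *Each $\Phi_i$ maps $\mathcal R$ into itself. On $\mathcal R$ it is $\mu_i$-Lipschitz and satisfies $\|\Phi_i(x)-M_ix\|\le\|x\|^3$.*

*Proof.* By (5), the new values of $|\alpha|$ and $\beta$ are at most
$$|\alpha|[1+3\eta_i(1-\alpha^2)]+2\nu\qquad\text{and}\qquad\beta[1+\eta_i(1-3\beta^2)]+2\nu .$$
Both expressions increase on the relevant intervals. Their endpoint values are $1.1(1-0.63\eta_i)+2\nu<1.1$ and $0.6(1-0.08\eta_i)+2\nu<0.6$.

The Jacobian is $M_i-3\eta_iQ_i[x,x]$, and $0\preceq Q_i[x,x]\preceq(3+\nu)\|x\|^2I$. It therefore lies between $-0.2I$ and $M_i$. The last claim follows from $\Phi_i(x)-M_ix=-\eta_iQ_i[x,x,x]$. □

**Lemma 8 (Convergence after sign agreement).** *Suppose that at time $t$ all states lie in $\mathcal R$ and satisfy $\alpha\ge a$ and $\beta\le\alpha$, where $0<a\le1$. Then $\operatorname{err}(t+s)\le\varepsilon$ for all $s\ge C\log(2/(a\varepsilon))$.*

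*Proof.* Suppose $\beta\le\kappa\alpha$ with $\kappa\le1$. By (5), a gradient step multiplies $\alpha$ by at least $\Theta-2\nu\ge0.8$. The new ratio $\beta/\alpha$ is at most
$$\frac{(\Theta-2\eta_i)\kappa+2\nu}{\Theta-2\nu}\le(1-\eta_i)\kappa+3\nu .$$
After $C$ iterations, all states have $\alpha\ge ca$. From then on they satisfy $\beta\le\kappa_0\alpha$, where $\kappa_0=10^{-3}$.

A gradient step now puts $\alpha$ between
$$\alpha[1+3\eta_i(1-(1+\kappa_0^2)\alpha^2)-2\nu]\qquad\text{and}\qquad\alpha[1+3\eta_i(1-\alpha^2)+2\nu].$$
Both functions increase on $[0,1.1]$. The first is at least $(1+c)\alpha$ for $\alpha\le1-\kappa_0$. The second is at most $(1-c)\alpha$ for $\alpha\ge1+\kappa_0$. After $C\log(2/a)$ further iterations, every state is therefore within $3\kappa_0$ of $x_\star$.

On that ball, $\nabla^2F_i$ is within $0.1$ of $2I+4x_\star x_\star^\top$, so its spectrum lies in $[1,7]$. As $\Phi_i(x_\star)=x_\star$, each later iteration contracts the largest error by a factor $1-\eta/2$. □

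## B From an eigenvalue gap to recovery

Stack the states into $X^t\in(\mathbb R^d)^K$, and let $\mathcal M=\operatorname{diag}(M_i)$. The linearization at zero is the positive semidefinite operator
$$\mathcal A=(P\otimes I)\,\mathcal M\,(P\otimes I).$$
Denote its two largest eigenvalues by $\lambda_1\ge\lambda_2$; then $1\le\lambda_1\le2$. In this appendix, $q=1$ and $\omega\le2/3$.

**Lemma 9 (The leading mode has one sign).** *There is a top unit eigenvector $\varphi$ of $\mathcal A$ such that $h_i=\alpha(\varphi_i)$ satisfies*

$$\beta(\varphi_i)\le\sqrt\zeta\,h_i,\qquad \max_ih_i\ge(2K)^{-1/2},\qquad \min_ih_i\ge(w/6)^D(2K)^{-1/2}.$$

*Moreover, $\lambda_1h=W\operatorname{diag}(\tilde\mu)Wh$ for some numbers with $|\tilde\mu_i-1-\eta_iU_i|\le\zeta$.*

*Proof.* Suppose $\beta(x)\le\sqrt\zeta\,\alpha(x)$. Then
$$|\alpha(M_ix)-(1+\eta_iU_i)\alpha(x)|\le\eta_i\zeta\,\alpha(x),\qquad \beta(M_ix)\le[1+\eta_i(2+\nu)]\sqrt\zeta\,\alpha(x).$$
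Thus $M_i$ preserves this cone, and $\mathcal A$ preserves the product of $K$ such cones.

Choose a point in the interior of the product that is not orthogonal to the top eigenspace. Its normalized power iterates converge to a top eigenvector in the product cone. The first displayed bound gives the equation for $h$.

For neighbors $i,j$, that equation yields $h_i\ge\frac12W_{ii}W_{ij}h_j\ge wh_j/6$. Finally, $\|h\|^2\ge1/2$. □

**Lemma 10 (Spectral criterion).** *Suppose $\lambda_1-\lambda_2\ge\gamma$ with $0<\gamma\le1$, and $\min_ih_i\ge e^{-H}$ with $H\ge L$. If $\log(1/\sigma)\ge CH/\gamma$, then (3) holds with probability at least $1-2e^{-L}$ over the starts.*

*Proof.* Let $g_0=\langle X^0,\varphi\rangle\sim\mathcal N(0,\sigma^2/d)$. The Gaussian density bound and Markov's inequality give $|g_0|\ge\sigma e^{-2L}$ and $\|X^0\|\le\sigma e^L$ with the stated probability.

By Lemma 7, $\|X^s\|\le2^s\|X^0\|$ and $\|X^{s+1}-\mathcal AX^s\|\le\|X^s\|^3$. Summing these errors gives
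$$\|\lambda_1^{-t}X^t-g_0\varphi\|\le e^{-\gamma t/2}\sigma e^L+8^t\sigma^3e^{3L}.$$
Take $t=\lceil10H/\gamma\rceil$. By the condition on $\sigma$, the right side is at most $|g_0|e^{-H}/5$.

Every vector $\operatorname{sign}(g_0)x_i^t$ therefore has $\beta\le\alpha$ and $\alpha\ge\frac45|g_0|e^{-H}\ge\sigma^2$. Apply Lemma 8. □

We will also use the following consequence of $\|W-I\|\le2\omega$:

$$\|\mathcal A-\mathcal M\|\le8\omega.\tag{6}$$

**Proof of Proposition 5.** The larger batch has step $2\eta'$ and the others have step $\eta'$, where $\eta'=\eta K/(K+1)\ge2\eta/3$. The top eigenvalue of $\mathcal M$ is at least $1+2\eta'(3-\nu)$, and the second is at most $1+\eta'(3+\nu)$. By (6) and Weyl's inequality, $\lambda_1-\lambda_2\ge\eta$. Apply Lemmas 9 and 10 with $H=D\log(6/w)+L$. □

## C Separation of the top eigenvalues

From now on all batches are equal. The compression of $\mathcal A$ to the signal coordinates is
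$$S=P\operatorname{diag}(1+\eta U_i)P,$$
with top eigenvalues $\theta_1\ge\theta_2$. In this appendix we also allow $P=I$. By (4) and the min–max principle,

$$\lambda_1\ge\theta_1,\qquad \lambda_j\le\max\{\theta_j+\zeta,\ 1+2.5\eta\}\quad(j=1,2).\tag{7}$$

The eigenvalue $\theta_1$ is almost surely simple. This follows from Perron–Frobenius when $P=W^q$, and from the continuous law of $U_i$ when $P=I$. Let $\psi\ge0$ be its unit eigenvector. For a set $I$ of nodes, define
$$G_I(f)=\eta\sum_{i\in I}U_i(Pf)_i^2 .$$

The next lemma says that near-maximizers of $S$ distribute their mass as $\psi$ does. It is an anti-concentration estimate in the spirit of Chernozhukov et al. (2015), and it is not conditioned on $\mathcal G$.

**Lemma 11 (Stability of the maximizer).** *Fix a partition of the nodes into blocks of size at most $n$, and fix $\tau,\delta\in(0,1/2]$. With probability at least $1-C\tau L\sqrt{mn}/\delta$, every block $I$ and every unit vector $f$ satisfy*

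$$\theta_1-\langle f,Sf\rangle\ge\tau\big(|G_I(f)-G_I(\psi)|-\delta\big).$$

*Proof.* We may assume that $\tau L\sqrt{mn}$ is below a small constant, since otherwise the claim is empty.

Let $U^{I,\pm}$ be obtained by multiplying $U_i$ by $1\pm\tau$ for $i\in I$. Let $\psi_I^\pm$ be the corresponding top eigenvectors. Keeping $S$ and $G_I$ defined by the original $U$, optimality gives
$$\langle f,Sf\rangle\pm\tau G_I(f)\le\theta_1\pm\tau G_I(\psi_I^\pm).$$
Taking $f=\psi$ shows that $G_I(\psi_I^-)\le G_I(\psi)\le G_I(\psi_I^+)$. The claimed inequality therefore holds with $\delta$ replaced by the nonnegative variable
$$\Sigma=\sum_I\big[G_I(\psi_I^+)-G_I(\psi_I^-)\big].$$
By Markov's inequality, it suffices to prove $\mathbb E\Sigma\le C\tau L\sqrt{mn}$.

Write $G_I^*(U)$ for $G_I(\psi)$ regarded as a function of $U$. Then $G_I(\psi_I^\pm)=G_I^*(U^{I,\pm})/(1\pm\tau)$ and $\sum_IG_I^*(U)\le\max_iU_i$.

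Passing from $U$ to $U^{I,\pm}$ multiplies $n'=m|I|$ standard Gaussian variables by $s=(1\pm\tau)^{1/4}$. Let $R_I^\pm$ be the resulting likelihood ratio. A change of measure gives
$$\mathbb E\Sigma\le\mathbb E\sum_IG_I^*(U)(R_I^+-R_I^-)\le\mathbb E\Big[\max_iU_i\cdot\max_I|R_I^+-R_I^-|\Big].$$

For each ratio $R$, there is $Z\sim\chi^2_{n'}$ such that
$$\log R=\tfrac12(1-s^{-2})(Z-n')+O(n'\tau^2).$$
Hypercontractivity gives $\|\log R\|_{2L}\le C\tau L\sqrt{n'}$. The chi-square moment generating function gives $\mathbb ER^{2L}\le\exp(Cn'\tau^2L^2)\le C$. Since $|R-1|\le|\log R|(1+R)$, we obtain $\|R-1\|_L\le C\tau L\sqrt{mn}$.

Also $\|U_i\|_L\le3+CL^2/\sqrt m\le C$. Taking a maximum over at most $2K$ variables costs a factor $(2K)^{1/L}\le C$ in this norm. Cauchy–Schwarz completes the proof. □

**Proof of Theorem 1(a).** Apply Lemma 11 with $P=I$, singleton blocks, $\delta=\eta$ and $\tau=L^{-2}m^{-1/2}$. Let $I$ contain the node with the largest $U_i$, and let $f$ be the coordinate vector of the second largest. On $\mathcal G$, we have $G_I(\psi)\ge2\eta$ and $G_I(f)=0$. Hence $\theta_1-\theta_2\ge\eta\tau$ with probability at least $1-C/L$.

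By (7) with $P=I$, the top gap of $\mathcal M$ is at least $\eta\tau-\zeta$. By (6), the top gap of $\mathcal A$ for $P=W$ is at least $\eta\tau-\zeta-16\omega\ge c\tau$. Lemma 9 allows $H=CDL$, and Lemma 10 applies. □

## D Recovery on the ring

Here $P=W$. Put
$$\ell=\min\{K,\lfloor m^{1/3}/L^2\rfloor\},\qquad \mathcal E(f)=\sum_i(f_{i+1}-f_i)^2 .$$
Then $\xi/(2L^2)\le\ell\le\xi$. Condition (1) gives $v_i^2\le\zeta\le L^{-33}\xi^{-2}$.

### D.1 A quadratic-form bound

Partition the ring into arcs with lengths in $[\ell,2\ell]$. On any subarc of one of them, $|\sum v_i|\le CL^2\sqrt{\ell/m}\le C/(L\ell)$.

Fix a vector $g$ and an arc $I$ of the partition. The minimum of $g^2$ on $I$ is at most $\|g\|_I^2/\ell$. Its total variation on $I$ is at most
$$2\|g\|_I\,\mathcal E_I(g)^{1/2}\le\|g\|_I^2/\ell+\ell\,\mathcal E_I(g),$$
where the subscript denotes restriction to $I$. Summing by parts from the minimizing site, and then over arcs, gives

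$$\Big|\sum_iv_ig_i^2\Big|\le\frac CL\big(\mathcal E(g)+\ell^{-2}\|g\|^2\big).\tag{8}$$

The spectrum of $W$ lies in $[-1/3,1]$. Therefore $\|f\|^2-\|Wf\|^2$ lies between $\omega\mathcal E(f)/3$ and $\omega\mathcal E(f)$, and $\mathcal E(Wf)\le\mathcal E(f)$. Applying (8) to $g=Wf$, every unit vector satisfies

$$\lambda_0-C\mathcal E(f)-\frac C{L\ell^2}\le\langle f,Sf\rangle\le\lambda_0-c\,\mathcal E(f)+\frac C{L\ell^2}.\tag{9}$$

In particular, $|\theta_1-\lambda_0|\le C/(L\ell^2)$.

### D.2 The eigenvalue gap

We show that, with probability at least $1-C/L$,

$$\theta_1-\theta_2\ge cL^{-24}\xi^{-2}.\tag{10}$$

If $\ell=K$, this follows from (9), because $\mathcal E(f)\ge c/K^2$ for unit vectors $f\perp\mathbf 1$. Assume now that $\ell<K$, so that $m^{1/3}\le L^2\xi$. We apply Lemma 11 at two scales.

*Large blocks.* Let $n_1=\lceil m^{1/3}L^2\rceil$. We claim that some arc $J$ of length at most $10n_1$ has $G_J(\psi)\ge\eta/9$.

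Any unit vector with $\langle f,Sf\rangle\ge1+\eta$ has total mass
$$G_{\rm ring}(f)=\langle f,Sf\rangle-\|Wf\|^2\ge\eta .$$
This proves the claim when $K\le10n_1$.

Otherwise, we use IMS localization (Simon, 1983). Let $\chi$ be a unit tent function supported on $n_1$ sites, with $\mathcal E(\chi)\le C/n_1^2$. Let $\chi_k$ be its translates. Then $\sum_k\|\chi_k\psi\|^2=1$, and $\sum_k\chi_k(i)\chi_k(j)\ge1-C/n_1^2$ whenever $i,j$ are at distance at most two. Since $S$ is nonnegative and has range two,
$$\sum_k\langle\chi_k\psi,S\chi_k\psi\rangle\ge\theta_1-C/n_1^2 .$$
Some unit vector $f$ supported on $n_1$ consecutive sites therefore has $\langle f,Sf\rangle\ge\theta_1-C/n_1^2$.

Fix a partition into arcs with lengths in $[n_1,2n_1]$. The support of $Wf$ meets at most three of them, so one arc $J$ has $G_J(f)\ge\eta/3$. Apply Lemma 11 with $\delta=\eta/9$ and $\tau=C'/n_1^2$, for a large constant $C'$. It gives $|G_J(f)-G_J(\psi)|\le2\eta/9$, except with probability $CL\sqrt m\,n_1^{-3/2}\le C/L^2$. This proves the claim.

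*Small blocks.* Fix a second partition into arcs with lengths in $[n_2,2n_2]$, where $n_2=\lceil m^{1/3}L^{-7}\rceil$. The arc $J$ meets at most $CL^9$ of them. One such arc $I$ has $G_I(\psi)\ge c_1L^{-9}$.

If $\theta_1-\theta_2>\ell^{-2}$, then (10) holds. Otherwise, choose a unit vector $f$ in the span of the top two eigenvectors such that $Wf$ vanishes at one site of $I$. By (9), $\mathcal E(f)\le C\ell^{-2}$. Cauchy–Schwarz along $I$ then gives
$$G_I(f)\le Cn_2^2\,\mathcal E(f)\le CL^{-10}.$$
Apply Lemma 11 with $\delta=c_1L^{-9}/3$ and $\tau=L^{-11}m^{-2/3}$. Except with probability $C/L$,
$$\theta_1-\theta_2\ge\theta_1-\langle f,Sf\rangle\ge cL^{-20}m^{-2/3}.$$
This implies (10).

### D.3 Decay of the leading mode and proof of Theorem 2(a)

In the notation of Lemma 9, let $z=\operatorname{diag}(\tilde\mu)Wh$, which is positive. Then $(W^2z)_i/z_i=\lambda_1/\tilde\mu_i$. Summing over $i$ and using the symmetry of $W$,

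$$\sum_i\Big(\frac{\lambda_1}{\tilde\mu_i}-1\Big)=\sum_{i,j}(W^2)_{ij}\big[\cosh(\log z_i-\log z_j)-1\big]\ge c\,\mathcal E(\log z).$$

By (7) and (9), $\lambda_1\le\lambda_0+C\ell^{-2}$. Each term on the left is thus at most $-\eta v_i/\lambda_0+C\ell^{-2}$. Applying (8) to $g=\mathbf 1$ bounds their sum by $CK/\ell^2$.

By Cauchy–Schwarz, the oscillation of $\log z$ is at most $CK/\ell$. The same bound holds for $\log h$, since $h=Wz/\lambda_1$. We may therefore take $H=CK/\ell+L\le CL^2K/\xi$.

By (7) and (10), we may take $\gamma=cL^{-24}\xi^{-2}$. Then $H/\gamma\le CL^{26}K\xi$, and Lemma 10 proves Theorem 2(a). □

## E Proofs of the lower bounds

Assume (2). Since $\mathbb P(\chi_d^2\ge4d)\le e^{-d/4}$, all starts satisfy $\|x_i^0\|\le2\sigma$, except with probability $1/K\le1/L$. On this event every state stays in $\mathcal R$.

### E.1 Growth and locking

Fix a node $o$. For a scalar or vector field $g$ on the nodes, put
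$$\|g\|_o=\max_j\|g_j\|\,e^{-\operatorname{dist}(o,j)}.$$
Let $N_t$ and $V_t$ be the norms of the fields $\alpha(x_j^t)$ and $(x_j^t)^\perp$. Set $\Gamma=L^2\sqrt d$.

**Lemma 12.** *For every $q$, the condition $\min_i\alpha(x_i^t)\ge1/5$ persists once it holds. Moreover, there is $\omega_0=\omega_0(\eta)>0$ such that the following statements hold when $q\omega\le\omega_0$.*

*(a) If a single node has $\alpha(x_i^t)\ge1/5$, it keeps this property forever.*

*(b) Suppose $N_t>0$ and $V_t\le\Gamma N_t$. Then either some node within distance $1+\log(1/N_t)$ of $o$ has $|\alpha(x_i^t)|\ge2/5$, or*
$$N_{t+1}\ge(1+\eta)N_t\quad\text{and}\quad V_{t+1}\le\Gamma N_{t+1}.$$

*Proof.* Let $\phi(a)=a[1+3\eta(0.64-a^2)]$. By (5), $\alpha(\Phi_i(x))\ge\phi(\alpha(x))-2\nu$ whenever $\alpha(x)\ge0$. The function $\phi$ is increasing and 2-Lipschitz on $[0,1.1]$, and $\phi(1/5)=1/5+0.36\eta$. This proves the first assertion.

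Since $P_{ii}\ge1-q\omega$, a mixing block changes $\alpha$ at any node by at most $2.2q\omega$. In (a), the next value is therefore at least $1/5+0.36\eta-2\nu-7\omega_0\ge1/5$.

For (b), the operator norm of $W-I$ for $\|\cdot\|_o$ is at most $(1+e)\omega$. That of $P-I$ is then at most $5\omega_0$. Let $i$ attain the weighted norm of the field $\alpha(y_j^t)$. This norm is at least $(1-5\omega_0)N_t$, so $\operatorname{dist}(o,i)\le1+\log(1/N_t)$.

If $|\alpha(y_i^t)|>1/2$, then $|\alpha(x_i^t)|\ge2/5$, which is the first alternative. Otherwise $\|y_i^t\|^2\le0.61$, so $\Theta\ge1+1.17\eta$ at node $i$. At every node, $0\le\Theta-2\eta\le1+\eta$. Using (5) and $\nu\Gamma/\sqrt d=1/L$, we obtain
$$N_{t+1}\ge(1+1.17\eta-C\omega_0-C/L)N_t,\qquad V_{t+1}\le(1+\eta+C\omega_0+C/L)\Gamma N_t .$$
For small $\omega_0$, this gives the second alternative. □

By oddness, the persistence statements also hold for $-\alpha$.

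### E.2 Distant regions choose independent signs

Let $\Delta=\lfloor D/(10L)\rfloor$, so that $\Delta\ge D/(20L)\ge L^3/20$. Choose $\lceil L\rceil$ *centers*, spaced $7\Delta$ apart along a geodesic of length $D$.

For each center $u$, define a *truncated run* $\tilde x^t$ by setting to zero all starts at distance more than $3\Delta$ from $u$. Given the data, these runs are independent, and each has a symmetric law.

Let $p_t$ be the largest probability that a $W$-walk of at most $2qt$ steps ends more than $\Delta$ from its starting point. Put
$$\Lambda_t^2=\max_i\big[(P\operatorname{diag}(\mu_j^2)P)^t\mathbf 1\big]_i ,$$
and note that $\Lambda_{t+1}\le2\Lambda_t$.

By Lemma 7, one iteration bounds the vector of distances between two runs, entrywise, by its image under $P\operatorname{diag}(\mu_j)P$. Expand the powers of this matrix as expectations over walks and apply Cauchy–Schwarz. This gives

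$$\|x_i^t\|\le2\sigma\Lambda_t\ \ \text{for all }i,\qquad \|x_i^t-\tilde x_i^t\|\le2\sigma\Lambda_t\sqrt{p_t}\ \ \text{if }\operatorname{dist}(u,i)\le2\Delta.\tag{11}$$

In the same way, $\mathcal A^t$ increases the largest nodewise norm by a factor of at most $\Lambda_t$.

**Proposition 13 (Failure criterion).** *Let $q\omega\le\omega_0$, $C_1=10/\eta$ and $L\le B\le\Delta/8$. Suppose that:*

1. *$\Lambda_t\le\lambda_0^te^B$ for all $t\le T$;*
2. *the ball of radius $\Delta$ about each center supports a unit vector $f$ with $\langle f,Sf\rangle\ge\lambda_0e^{-B/T}$;*
3. *$p_{T+C_1B}\le e^{-4C_1B}$.*

*Then recovery by time $T$ has probability at most $C/L$ over the starts. If $\sigma\lambda_0^T\ge1$, the same bound holds for recovery at any time.*

*Proof.* Put $A_t=\sigma\lambda_0^t$, and let $t_1\ge0$ be the first time at which $A_t\ge e^{-4B}$. By (11), all states have norm at most $2e^{-3B}$ at times $t<t_1$ with $t\le T$. If $t_1>T$, recovery by time $T$ is impossible.

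Assume $t_1\le T$, which holds in particular when $\sigma\lambda_0^T\ge1$. We bound the probability of ever recovering.

*Step 1: each region reaches a moderate amplitude.* Fix a center $u$ and its vector $f$. Jensen's inequality for the spectral measure of $\mathcal A$ gives
$$\|\mathcal A^{t_1}(f\otimes x_\star)\|\ge\langle f,Sf\rangle^{t_1}\ge\lambda_0^{t_1}e^{-B}.$$
Since $\|f\|_1\le\sqrt K$, there is a node $o$ in the support of $f$ for which the Gaussian variable $\alpha((\mathcal A^{t_1}X^0)_o)$ has standard deviation at least $A_{t_1}e^{-B}/\sqrt{Kd}$. The choice of $o$ does not depend on the starts. Except with probability $e^{-L}+2/L^2$,
$$|\alpha((\mathcal A^{t_1}X^0)_o)|\ge A_{t_1}e^{-3B},\qquad |\alpha(x_o^0)|\ge2\sigma/\Gamma .$$
A union bound makes this true for all centers, except with probability $C/L$. The second inequality gives $V_0\le\Gamma N_0$.

If $t_1\ge1$, then $A_{t_1}\le2e^{-4B}$. By Lemma 7, the nonlinear error at each node at time $t_1$ is at most
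$$\sum_{s<t_1}\lambda_0^{t_1-1-s}e^B(2A_se^B)^3\le Ce^{4B}A_{t_1}^3\le Ce^{-4B}A_{t_1}.$$
If $t_1=0$, there is no such error. In both cases $N_{t_1}\ge e^{-7B}/2$.

*Step 2: a nearby node locks.* The first alternative of Lemma 12(b) cannot occur before $t_1$, so $V_{t_1}\le\Gamma N_{t_1}$. Since $N_t\le1.1$, geometric growth cannot continue beyond time $t_2=t_1+C_1B$. By that time, some node within distance $8B\le\Delta$ of $o$ has had $|\alpha|\ge2/5$. This node is within distance $2\Delta$ of $u$.

*Step 3: a locked sign is determined locally.* For $t\le t_2$ and $\operatorname{dist}(u,i)\le2\Delta$, (11) and $A_{t_1}\le1$ give
$$\|x_i^t-\tilde x_i^t\|\le2e^B\,2^{C_1B}e^{-2C_1B}\le1/10 .$$
Among these pairs $(t,i)$, take the lexicographically first with $|\alpha(\tilde x_i^t)|\ge3/10$. Let $s_u$ be the sign of that value, and set $s_u=0$ if there is no such pair. The variables $s_u$ are odd functions of disjoint sets of starts. They are therefore independent and symmetric.

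On the events above, Step 2 shows that every $s_u$ is nonzero. At the selected pair, the true run has $s_u\alpha(x_i^t)\ge1/5$, and Lemma 12(a) preserves this forever. Recovery with sign $s$ at any time would likewise give $s\,\alpha\ge1/5$ at every node from then on. It therefore requires all $s_u$ to be equal and nonzero, an event of probability at most $2^{1-L}$. □

### E.3 Proof of Theorem 1(b)

The assumption on $qT$ gives

$$q\omega T\le20L^{-4}\Delta,\qquad TL^2/\sqrt m\le20L^{-2}\Delta.\tag{12}$$

A $W$-walk moves with probability at most $\omega$ at each step. The probability of at least $\Delta$ moves in $n$ steps is thus at most $(en\omega/\Delta)^\Delta$. It follows that $p_t\le e^{-\Delta}$ whenever $2q\omega t\le\Delta/8$.

Suppose first that $q\omega\le\omega_0$, and take $B=\Delta/L$. On $\mathcal G$,
$$\mu_i\le\lambda_0+CL^2/\sqrt m,\qquad S_{uu}\ge(1-q\omega)^2\big(\lambda_0-CL^2/\sqrt m\big).$$
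With (12), these bounds give conditions 1 and 2 of Proposition 13, where $f$ is the coordinate vector of the center. Condition 3 holds because $2q\omega(T+C_1B)\le\Delta/8$ and $\Delta\ge4C_1B$. The proposition gives the claim.

Suppose instead that $q\omega>\omega_0$. Then (12) gives $T\le C\Delta/L^4$. By (11), at time $T$ the true and truncated runs differ at each center by at most $2^Te^{-\Delta/2}\le1/10$.

By the first assertion of Lemma 12, recovery by time $T$ implies $s\,\alpha(x_i^T)\ge1/5$ at all nodes, for one sign $s$. The independent symmetric variables $\alpha(\tilde x_u^T)$, one for each center, must then have the same strict sign. This has probability at most $2^{1-L}$. □

### E.4 Proof of Theorem 2(b)

On the ring, $\Delta\asymp K/L$ and $K\ge2L^4$. Take
$$T=\lfloor K\ell/L^4\rfloor\ge L^{-7}K\xi,\qquad B=L+\frac K{L^3\ell}\le\frac\Delta8 .$$
We check the three conditions of Proposition 13.

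First, (4) gives $\mu_i^2\le\lambda_0^2+2\lambda_0\eta v_i+C\zeta$. As in the derivation of (9), the bound (8) yields $\|W\operatorname{diag}(\mu_i^2)W\|\le\lambda_0^2+C\ell^{-2}$. For $t\le T$, it follows that
$$\Lambda_t\le K^{1/4}\lambda_0^te^{CT/\ell^2}\le\lambda_0^te^B .$$

Second, let $f$ be a unit tent of radius $\Delta$ about a center. By (9), $\langle f,Sf\rangle\ge\lambda_0-C\Delta^{-2}-C\ell^{-2}$. This is at least $\lambda_0e^{-B/T}$, because $T/\Delta^2\le C/L^2$ and $T/\ell^2\le B/L$.

Third, Hoeffding's inequality gives $p_t\le2\exp(-\Delta^2/(4t))$. Since
$$B(T+C_1B)\le CK^2/L^3\le C\Delta^2/L,$$
we obtain $p_{T+C_1B}\le2e^{-cLB}\le e^{-4C_1B}$.

Proposition 13 now gives the first assertion. If $\log(1/\sigma)\le L^{-8}K\xi$, then $\log(1/\sigma)\le T/L$, so $\sigma\lambda_0^T\ge1$. This gives the second. □
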